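# MOMENT FILTERS OF ARBITRARY ACCURACY FOR SPATIAL POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden point process starts in equilibrium, evolves by independent motion, death and Poisson birth, and is observed through thinning, displacement and clutter. We ask how many moments a filter must carry to reproduce the exact posterior. Suppose that the single-target kernel is Hilbert–Schmidt, that survival is bounded away from one, and that births supply at least a fixed share of the intensity everywhere. We give a deterministic recursion on finitely many factorial moments whose total variation error, capped at one, has mean at most $\varepsilon$ at every time. Its cost per scan is linear in the number of measurements. The number of moments does not depend on the sensor, and does not change when the number of targets is scaled up in a fixed scene. For analytic kernels on a box in $\mathbb R^d$ it is $\exp O((\log 1/\varepsilon)^{d/(d+1)})=\varepsilon^{-o(1)}$. Linear cost and size $\varepsilon^{-o(1)}$ are also obtained for spawning Gauss-Poisson targets on a box, with analytic kernels and positive analytic birth densities. For Brownian targets on a torus, the size bound is optimal, including the constant in the exponent, among all moment closures of the prediction step that are accurate for every law of density at most two relative to equilibrium.

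**Key words.** PHD filter, target tracking, moment closure, Gauss-Poisson point process, Charlier polynomials, online filtering

**AMS subject classifications.** 60G35, 60G55, 62M30, 41A46

## 1. Introduction.

In multi-target tracking a sensor returns, at each scan, an unlabelled set of measurements. Some are noisy images of targets and some are false, while some targets are missed. The conditional law of the targets is a sum over all ways of associating the measurements of different scans. It can be written down exactly [19, 20], but the number of terms grows so quickly that it has to be approximated.

Moment filters avoid the sum over histories. Mahler's Probability Hypothesis Density (PHD) filter [11] carries the intensity and treats the law as Poisson at each scan. Singh, Vo, Baddeley and Zuyev [17] characterised the posterior for a Poisson prior and then took the next step: a Gauss-Poisson filter, which also carries a second moment and accommodates spawning. Other extensions carry more information about the number of targets [12, 15].

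None of these filters has a parameter that drives its error to zero. Convergence theorems for particle implementations, such as [5], measure the distance to the PHD recursion and not to the posterior. Moreover, the second-order update of [17] already involves a sum over all matchings of the measurements, which is approximated there for small detection probability. Outside the moment approach, the linear-cost filter of [8] also rests on a fixed approximation, and the polynomial-time guarantee of [14] concerns a single scan.

It is therefore natural to ask whether the programme of [11, 17] can be completed. Can one keep adding moments and converge to the Bayes filter, without enumerating associations, and without losing accuracy as targets and scans accumulate? Under assumptions (A1) and (A2) of Section 3 we show that one can.

- A linear recursion on $n$ moments tracks the exact posterior to mean accuracy $\varepsilon$ for all time, where $n$ depends only on $\varepsilon$ and the single-target dynamics. For the sensor of [11], the cost per scan is linear in the number of measurements. If the singular values of the single-target kernel decay at a stretched exponential rate, then $n=\varepsilon^{-o(1)}$ (Theorem 5.2).
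- Linear cost also holds for the spawning model of [17], when its densities are analytic on a box and both single targets and pairs are born everywhere. There is no condition on the detection probability (Theorem 5.3).
- For Brownian targets on a torus we find the least number of statistics from which any rule can recover the predicted law, uniformly over laws of density at most two. On the unit two-dimensional torus, with steps of variance $\sigma^2$ per coordinate, it is
$$\exp\Big\{\big(\sqrt{\pi/3}\,/\sigma+o(1)\big)\sqrt{\log(1/\varepsilon)}\Big\}.$$
Our filter meets this bound (Theorem 6.1).

We know of no earlier multi-target filter with such guarantees. Errors are averaged over data drawn from the model, and the approximations are signed measures. The constants grow quickly with the size of the scene relative to the motion noise, so we make no claim about practical running times.

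Several ingredients are classical. Surgailis [18] described independent motion with immigration as an operator on multiple Poisson integrals. Spectral truncation of filtering equations appears in [10]. Related bounds on $\chi^2$ divergences, independent of the number of points, were proved for permutation mixtures by Han and Niles-Weed [7]. Barvinok [3] used low rank to compute permanents. Bachmayr, Dusson, Ortner and Thomas [1] obtained the exponent $d/(d+1)$ by counting partitions in the approximation of symmetric functions. Coupling proofs of filter forgetting are well established [6]. Ours needs constants independent of the birth rate and the sensor, and borrows Nash's logarithmic estimate [13] and the swapping of two replicas [16].

Sections 2 and 3 fix the notation and the model. Section 4 expands the posterior, Section 5 gives the filter and its guarantees, and Section 6 proves the lower bounds. Two longer proofs are in the Appendix.

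## 2. Definitions and Notation.

**2.1. Preliminaries.** Let $S$ be a complete separable metric space. A configuration $\mathbf x$ is a finite multiset in $S$. We write $\nu[h]=\int h\,d\nu$, and $\|\cdot\|$ for the total variation norm of a signed measure. If $\Pi$ is the Poisson law with finite intensity $\nu$, then $\Pi[\prod_{x\in\mathbf x}h(x)]=e^{\nu[h-1]}$ for complex $h\in L^1(\nu)$.

Multi-indices $\alpha$ have finitely many non-zero entries, and $|\alpha|$, $\alpha!$ and $z^\alpha$ have their usual meanings. A set of multi-indices is *lower* if it is closed under decreasing entries.

**2.2. Charlier Polynomials.** For $h\in L^2(\nu)$ put $\mathcal E_h(\mathbf x)=e^{-\nu[h]}\prod_{x\in\mathbf x}(1+h(x))$. Then
$$\Pi[\mathcal E_h\mathcal E_{h'}]=e^{\nu[hh']}.\tag{2.1}$$
The functions $\mathcal E_h$ with $h$ continuous and $-1\le h\le0$ determine finite signed measures on configurations. Their products do the same on pairs of configurations.

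For a real orthonormal sequence $\phi=(\phi_j)$ in $L^2(\nu)$, define $C^\phi_\alpha$ by
$$\mathcal E_{z\cdot\phi}=\sum_\alpha \frac{z^\alpha}{\sqrt{\alpha!}}\,C^\phi_\alpha .\tag{2.2}$$
In any finite set of variables $z_j$, the left side is entire with values in $L^2(\Pi)$, by dominated convergence. Comparing coefficients in (2.1) shows that the $C^\phi_\alpha$ are orthonormal, that $C^\phi_0=1$, and that
$$\Pi[\mathcal E_hC^\phi_\alpha]=\frac1{\sqrt{\alpha!}}\prod_j\nu[h\phi_j]^{\alpha_j}.\tag{2.3}$$
The function $C^\phi_\alpha$ is a linear combination of sums over at most $|\alpha|$ distinct points. Its expectation is therefore a combination of factorial moments of order at most $|\alpha|$. These are the moments that our filter carries.

## 3. Problem Statement.

**3.1. Hidden Process Dynamics.** At each step, every point of $\mathbf X_t$ independently moves according to a sub-Markov kernel $F$ on $S$, or dies with the remaining probability. An independent Poisson process of births, with finite intensity $\gamma$, is then added. Let $P$ be the resulting kernel on configurations, and put $\nu=\sum_{k\ge0}\gamma F^k$. We always assume the following.

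**(A1)** There is $\theta\in(0,1)$ with $F(S|x)\le\theta$ for all $x$. Moreover $F(dx'|x)=f(x,x')\nu(dx')$ with $f\in L^2(\nu\otimes\nu)$.

Then $\nu=\nu F+\gamma$ is finite, and its Poisson law $\Pi$ is invariant. We take $\mathbf X_1\sim\Pi$. The singular value decomposition of $f$ reads
$$f(x,x')=\sum_j s_j\,\phi_j(x)\psi_j(x'),\qquad s_1\ge s_2\ge\dots>0,$$
with $\phi$ and $\psi$ real and orthonormal in $L^2(\nu)$. Since $\nu[(Fh)^2]\le\theta\,\nu F[h^2]\le\theta\,\nu[h^2]$, we have $s_1\le\sqrt\theta$.

Two further assumptions will be invoked where they are needed.

**(A2)** $\nu F\le\theta\nu$, that is, $\gamma\ge(1-\theta)\nu$.

**(A3)** $N(u):=\#\{j:s_j\ge e^{-u}\}\le(A+o(1))u^D$ as $u\to\infty$, for some $A,D>0$.

Under (A2) the same inequality gives $s_1\le\theta$.

Replacing $\gamma$ by $\lambda\gamma$ multiplies the mean number of targets by $\lambda$. *It changes neither $\theta$ nor the singular values $s_j$.*

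All three assumptions hold in the following examples.

1. *Analytic dynamics.* Let $S$ be a closed box in $\mathbb R^d$. Suppose that $F$ has a real-analytic density, that survival is bounded away from one, and that the birth density is bounded above and away from zero. Polynomials of degree $k$ in $x$ approximate $f$ to within $O(e^{-ck})$, so $D=d$. This covers Gaussian motion with non-singular noise in a bounded region of positions and velocities.
2. *Stable linear Gaussian dynamics.* Take non-singular noise on $\mathbb R^d$, constant survival $\theta$, and births proportional to the invariant law. By Mehler's formula the singular values are $\theta\prod_i\varrho_i^{k_i}$, where the $\varrho_i<1$ are the canonical correlations of one step. Again $D=d$.
3. *Brownian motion on a torus*, as in Section 6. Here $D=d/2$.

**3.2. Observation Process Model.** Given the hidden process, the scans $\mathbf Y_t$ are independent, and $\mathbf Y_t$ has density $g(\cdot|\mathbf X_t)$ with respect to a $\sigma$-finite measure $d\mathbf y$. We call any such $g$ a *sensor*.

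For the *standard sensor* of [11, 17], a point $x$ is missed with probability $q(x)$. Otherwise it yields one measurement, with sub-probability density $l(y|x)$ of mass $1-q(x)$. Independent Poisson clutter with integrable intensity $\kappa(y)$ is added. On patterns of $m$ points we take $d\mathbf y=dy_1\cdots dy_m/m!$. No further condition is imposed on $q$, $l$ or $\kappa$.

Define the unnormalised posterior $\rho_t$ by
$$\mathbb P(\mathbf X_t\in d\mathbf x,\ \mathbf Y_{1:t}\in d\mathbf y_{1:t})=\rho_t(d\mathbf x)\,d\mathbf y_{1:t}.$$
Its mass $\ell_t$ is the likelihood, and $\pi_t=\rho_t/\ell_t$ is the filter that we wish to approximate.

Costs count arithmetic operations on real numbers. The singular functions are taken as given, and a single-target integral such as $\nu[l(y|\cdot)\psi_j\phi_k]$ counts as one operation.

## 4. Posterior Characterisation.

**4.1. Expansion for an Arbitrary Sensor.**

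PROPOSITION 4.1. *The pair $(\mathbf X_t,\mathbf X_{t+1})$ has density*
$$p(\mathbf x,\mathbf x')=\sum_\alpha s^\alpha\,C^\phi_\alpha(\mathbf x)C^\psi_\alpha(\mathbf x')\tag{4.1}$$
*with respect to $\Pi\otimes\Pi$. The series converges in $L^2$, and $\|p\|_2^2=\prod_j(1-s_j^2)^{-1}$.*

*Proof.* The norm follows from orthonormality. It is finite because $s_1<1$ and $\sum s_j^2<\infty$. Independence of the points and the identity $\nu=\nu F+\gamma$ give $P\mathcal E_{h'}=\mathcal E_{Fh'}$. Hence
$$\mathbb E[\mathcal E_h(\mathbf X_t)\mathcal E_{h'}(\mathbf X_{t+1})]=e^{\nu[hFh']}=\exp\sum_js_j\,\nu[h\phi_j]\,\nu[h'\psi_j].$$
By (2.3), integrating $\mathcal E_h\otimes\mathcal E_{h'}$ against (4.1) gives the same value. These functions determine the measure. □

Thus the singular values of the multi-target transition do not depend on the number of targets. For $E>0$ put
$$\Lambda_E=\{\alpha:s^\alpha\ge e^{-E}\},\qquad n_E=|\Lambda_E|,\qquad \delta_E^2=\sum_{\alpha\notin\Lambda_E}s^{2\alpha}.$$
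The set $\Lambda_E$ is finite and lower, and it involves only the first $r=N(E)$ coordinates. Let $p_E$ be the sum (4.1) restricted to $\Lambda_E$. Then $\|p-p_E\|_2=\delta_E$, which tends to zero as $E\to\infty$.

LEMMA 4.2. *Under (A3), let $B=A\,\Gamma(D+1)\zeta(D+1)$ and*
$$c_*=(1+1/D)(DB)^{1/(D+1)}.$$
*Then $\log n_E\le(c_*+o(1))E^{D/(D+1)}$ and $\delta_E\le e^{-(1-o(1))E}$.*

*Proof.* For $0<b<2$ let $Z(b)=\sum_\alpha s^{b\alpha}=\prod_j(1-s_j^b)^{-1}$. Then
$$n_E\le e^{bE}Z(b),\qquad \delta_E^2\le e^{-(2-b)E}Z(b).$$
The function $N$ vanishes near zero. Integration by parts therefore gives, as $b\downarrow0$,
$$\log Z(b)=\int_0^\infty\frac{b\,N(u)}{e^{bu}-1}\,du\le(B+o(1))\,b^{-D}.\tag{4.2}$$
Take $b=(DB/E)^{1/(D+1)}$. □

For $\alpha,\beta\in\Lambda_E$ define
$$K_{\mathbf y}(\alpha,\beta)=\Pi\big[C^\psi_\alpha\,g(\mathbf y|\cdot)\,C^\phi_\beta\big],$$
which is finite for almost every $\mathbf y$. Starting from $c_1(\alpha)=\mathbb I\{\alpha=0\}$, set
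$$c_{t+1}(\beta)=s^\beta\sum_{\alpha\in\Lambda_E}c_t(\alpha)K_{\mathbf y_t}(\alpha,\beta),\qquad 
\widehat\rho_t=g(\mathbf y_t|\cdot)\Big(\sum_{\alpha\in\Lambda_E}c_t(\alpha)C^\psi_\alpha\Big)\Pi.\tag{4.3}$$
Note that $c_{t+1}(\beta)=s^\beta\widehat\rho_t[C^\phi_\beta]$. So (4.3) is a closed linear recursion for unnormalised moments.

PROPOSITION 4.3. *For every sensor and every $t\ge1$,*
$$\int\|\widehat\rho_t-\rho_t\|\,d\mathbf y_{1:t}\le(1+\delta_E)^{t-1}-1 .$$

*Proof.* The measure $\rho_t$ is the last marginal of
$$\prod_{k\le t}g(\mathbf y_k|\mathbf x_k)\prod_{k<t}p(\mathbf x_k,\mathbf x_{k+1})\ \Pi^{\otimes t}(d\mathbf x_{1:t}).$$
By induction, $\widehat\rho_t$ is obtained by replacing $p$ with $p_E$. Each $g$ integrates to one, so the left side of the claim is at most
$$\int\Big|\prod p_E-\prod p\Big|\,d\Pi^{\otimes t}\le\int\Big(\prod\big(p+|p-p_E|\big)-\prod p\Big)d\Pi^{\otimes t}.$$
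On $L^2(\Pi)$, the kernel $p$ has operator norm one, and the kernel $|p-p_E|$ has Hilbert–Schmidt norm $\delta_E$. The first product on the right therefore integrates to at most $(1+\delta_E)^{t-1}$. The second integrates to one. □

**4.2. The Update for Poisson Targets.** For the standard sensor, the whole matrix $K_{\mathbf y}$ can be read off from the Poisson calculation of [17, Section 4.1], applied to a complex intensity.

PROPOSITION 4.4. *For the standard sensor and $\mathbf y=(y_1,\dots,y_m)$, put*
$$J_{\mathbf y}[h]=\exp\Big(\nu[qh]-\nu(S)-\int\kappa\Big)\prod_{i=1}^m\big(\kappa(y_i)+\nu[l(y_i|\cdot)h]\big).$$
*For almost every $\mathbf y$, the number $K_{\mathbf y}(\alpha,\beta)/\sqrt{\alpha!\beta!}$ is the coefficient of $w^\alpha z^\beta$ in*
$$e^{-\nu[w\cdot\psi+z\cdot\phi]}\,J_{\mathbf y}\big[(1+w\cdot\psi)(1+z\cdot\phi)\big],\qquad w,z\in\mathbb C^r.\tag{4.4}$$
*After a precomputation that does not involve the data, $K_{\mathbf y}$ is obtained in $O((m+1)n_E^2(r+1)^2)$ operations.*

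*Proof.* For integrable $h\ge0$, weighting $\Pi$ by $\prod_{x\in\mathbf x}h(x)$ gives $e^{\nu[h-1]}$ times the Poisson law with intensity $h\nu$. Under that law the scan is Poisson, with intensity $\kappa(y)+\nu[l(y|\cdot)h]$. Hence
$$\Pi\Big[g(\mathbf y|\cdot)\prod_{x\in\mathbf x}h(x)\Big]=J_{\mathbf y}[h].\tag{4.5}$$
Both sides are entire in the coefficients of a finite combination of non-negative functions, provided the integrals $\nu[l(y_i|\cdot)h]$ are finite for those functions. This holds for almost every $\mathbf y$. So (4.5) extends to $h=(1+w\cdot\psi)(1+z\cdot\phi)$, and (2.2) gives (4.4).

The exponential factor in (4.4) does not involve $\mathbf y$, so its coefficients on $\Lambda_E\times\Lambda_E$ are computed once. Each measurement then multiplies this array by a polynomial with at most $(r+1)^2$ terms. Since $\Lambda_E$ is lower, coefficients outside $\Lambda_E\times\Lambda_E$ can be discarded after each multiplication without error. □

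For bounded $u$, taking $h=(1+w\cdot\psi)u$ in (4.5) evaluates the generating functional of $\widehat\rho_t$ at $u$, at no greater cost. Differentiating in $u$ gives its intensity.

**4.3. The Update for Gauss-Poisson Targets.** In [17, Section 5.1] the hidden objects are single targets and pairs, so that $S=\mathcal X\sqcup\mathcal X^2$. A single target may spawn and become a pair, and a pair may become single. Let $\mathbf x^\flat$ be the configuration in $\mathcal X$ obtained by splitting every pair. Then $\mathbf X_t^\flat$ is Gauss-Poisson. The sensor is $g(\mathbf y|\mathbf x)=g_0(\mathbf y|\mathbf x^\flat)$, where $g_0$ is standard on $\mathcal X$.

Proposition 4.3 still applies, but $K_{\mathbf y}$ is now a sum over matchings of the measurements. We remove this sum under the following assumption.

**(G)** $\mathcal X$ is a closed box in $\mathbb R^d$, and $\sup_xF(S|x)<1$. The kernel $F$ has a density that is real-analytic on a neighbourhood of each component of $S\times S$. The birth density is $\lambda\gamma_0$, where $\lambda\ge1$ and $\gamma_0$ is positive and real-analytic on a neighbourhood of each component of $S$.

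As in the first example, (G) implies (A1)–(A3) with $D=2d$.

Let $\nu^\flat$ be the intensity of $\mathbf X_t^\flat$, and let $\Pi^\flat$ be the Poisson law with that intensity. Let $\chi=(\chi_k)_{k\in\mathbb N^d}$ be orthonormal polynomials in $L^2(\nu^\flat)$, constructed in order of total degree $|k|$. Define the signed measures
$$M_{\alpha\beta}=\mathbb E\big[(C^\psi_\alpha C^\phi_\beta)(\mathbf X_t);\ \mathbf X^\flat_t\in\cdot\,\big],$$
so that $K_{\mathbf y}(\alpha,\beta)=M_{\alpha\beta}[g_0(\mathbf y|\cdot)]$.

PROPOSITION 4.5. *Assume (G), and let $E\ge2$. There is a lower set $\Lambda'$ with $\log|\Lambda'|\le C(E\log E)^{d/(d+1)}$, and there are real numbers $R(\alpha,\beta,\eta)$, such that the measures*
$$\widetilde M_{\alpha\beta}=\Big(\sum_{\eta\in\Lambda'}R(\alpha,\beta,\eta)\,C^\chi_\eta\Big)\Pi^\flat$$
*satisfy $\|\widetilde M_{\alpha\beta}-M_{\alpha\beta}\|\le e^{-2E}$ for all $\alpha,\beta\in\Lambda_E$. The constant $C$ does not depend on $\lambda$. The numbers $R$ are given by the explicit generating function (A.1), which does not involve the sensor.*

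The proof is in the Appendix. Put $\widetilde K_{\mathbf y}(\alpha,\beta)=\widetilde M_{\alpha\beta}[g_0(\mathbf y|\cdot)]$. This involves the data only through the numbers $\Pi^\flat[C^\chi_\eta g_0(\mathbf y|\cdot)]$, which (4.5) delivers at cost linear in $m$.

## 5. Application to Filtering.

ALGORITHM 5.1.

**Initialisation:** *Choose $E$ and set $c_1(\alpha)=\mathbb I\{\alpha=0\}$.*

**Update:** *On receiving $\mathbf Y_t$, form $K_{\mathbf Y_t}$. Report $\widehat\pi_t=\widehat\rho_t/\widehat\rho_t[1]$, with $\widehat\rho_t$ as in (4.3). If $\widehat\rho_t[1]\le0$, report the prior instead.*

**Prediction:** *Compute $c_{t+1}$ from (4.3).*

*In the version with period $T$, a fresh copy is started at each scan $kT+1$, $k\ge0$, and is run for $2T$ scans. The oldest running copy reports.*

At most two copies run at any time.

THEOREM 5.2. *Assume (A1), and let the sensor be arbitrary.*

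(i) *Without restarts,*
$$\mathbb E\big[1\wedge\|\widehat\pi_t-\pi_t\|\big]\le4\big((1+\delta_E)^{t-1}-1\big).$$

(ii) *Assume also (A2). There is a constant $C_0$, depending only on $\theta$ and $\sum s_j^2$, with the following property. For $0<\varepsilon<1/2$, let $T=\lceil C_0\log^2(1/\varepsilon)\rceil$, and let $E$ be the least positive integer with $\delta_E\le\varepsilon/(20T)$. Then the filter with period $T$ satisfies*
$$\sup_{t\ge1}\ \mathbb E\big[1\wedge\|\widehat\pi_t-\pi_t\|\big]\le\varepsilon .$$

(iii) *If (A3) holds as well, this choice gives*
$$n_E\le\exp\big\{(c_*+o(1))(\log1/\varepsilon)^{D/(D+1)}\big\}.$$
*For a standard sensor, a scan of $m$ measurements then costs $(m+1)\,\varepsilon^{-o(1)}$ operations. The $o(1)$ terms, as $\varepsilon\downarrow0$, depend only on $\theta$ and $(s_j)$.*

*Proof.* (i) Let $e=\|\widehat\rho_t-\rho_t\|/\ell_t$. Since $\ell_t$ is the density of the data, Proposition 4.3 gives $\mathbb E\,e\le(1+\delta_E)^{t-1}-1$. If $e\le1/2$, then
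$$\|\widehat\pi_t-\pi_t\|\le\frac{2e}{1-e}\le4e.$$
Otherwise $4e>1$. In both cases $1\wedge\|\widehat\pi_t-\pi_t\|\le4e$.

(ii) The reporting copy has processed at most $2T$ scans. By stationarity and (i), its mean error from the exact posterior given those scans is at most $4(e^{\varepsilon/10}-1)\le\varepsilon/2$.

If $t\le2T$, that posterior is $\pi_t$. Otherwise it uses more than $T$ scans, and by Lemma A.2 its mean distance from $\pi_t$ is at most $Ce^{-c\sqrt T}$. This is at most $\varepsilon/2$ for a suitable $C_0$.

(iii) Lemma 4.2 gives $E\le(1+o(1))\log(1/\varepsilon)$, and hence the bound on $n_E$. The cost follows from Proposition 4.4, since $r=O(E^D)$. □

For Gauss-Poisson targets, run the algorithm with $\widetilde K$ in place of $K$, and report the normalisation $\widetilde\pi_t$ of
$$\widetilde\rho_t=g_0(\mathbf y_t|\cdot)\sum_\alpha c_t(\alpha)\widetilde M_{\alpha0}.$$
Let $\pi_t^\flat$ be the exact posterior of $\mathbf X_t^\flat$.

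THEOREM 5.3. *Assume (G). For $0<\varepsilon<1/2$ there are $E$ and $T$, depending only on $\varepsilon$, $F$ and $\gamma_0$, such that the filter with period $T$ satisfies*
$$\sup_{t\ge1}\ \mathbb E\big[1\wedge\|\widetilde\pi_t-\pi^\flat_t\|\big]\le\varepsilon$$
*for every $\lambda\ge1$ and every standard sensor $g_0$. A scan of $m$ measurements costs at most*
$$(m+1)\exp\big\{C(\log1/\varepsilon)^{2d/(2d+1)}\big\}$$
*operations, where $C$ depends only on $F$ and $\gamma_0$.*

*Proof.* The image of $\widehat\rho_t$ under $\flat$ is a matrix product that is multilinear in $t$ copies of the array $M$, one for each scan. The measure $\widetilde\rho_t$ is the same product with $\widetilde M$. Write $\widetilde M=M+(\widetilde M-M)$ and expand.

Consider a run of $j$ consecutive unperturbed factors, with its two end indices fixed. Its absolute value, integrated over its scans, is at most $(1+\delta_E)^j$. Indeed, the Charlier polynomials are unit vectors, and the kernel $|p_E|$ has operator norm at most $1+\delta_E$. The same bound holds for the total variation norm of a run that includes the last scan.

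Each perturbed factor contributes at most $n_E^2e^{-2E}$, after integrating over its scan and summing over its indices. The intervening weights $s^\alpha$ are at most one. Different factors involve different scans, so these bounds multiply. Adding the error of Proposition 4.3 gives
$$\int\|\widetilde\rho_t-\rho_t^\flat\|\,d\mathbf y_{1:t}\le\big((1+\delta_E)(1+n_E^2e^{-2E})\big)^t-1 .$$
By Lemma 4.2, the base of this power is at most $1+e^{-(1-o(1))E}$. The proof of Theorem 5.2 now applies with $E=O(\log1/\varepsilon)$, since passing to $\mathbf x^\flat$ contracts total variation.

The cost is $m+1$ times a polynomial in $n_E$ and $|\Lambda'|$. Both are $\exp O(E^{2d/(2d+1)})$. □

## 6. Lower Bounds.

Let $S=\mathbb R^d/\mathbb Z^d$, and let $\nu$ be $\lambda$ times Lebesgue measure. Targets survive with probability $\theta$ and take $N(0,\sigma^2I)$ steps. The singular values are $\theta e^{-2\pi^2\sigma^2|k|^2}$, $k\in\mathbb Z^d$, where $|k|$ is now the Euclidean norm. Counting lattice points gives $D=d/2$ and $c_*=c(\sigma^2)$, where
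$$c(v)=\Big(1+\frac2d\Big)\Big(\frac d2\,\zeta\big(1+\tfrac d2\big)(2\pi v)^{-d/2}\Big)^{2/(d+2)}.$$
For $d=2$ this is $c(\sigma^2)=\sqrt{\pi/3}\,/\sigma$. We consider two measures of size.

The first concerns *moment closures*. Let $n_{\rm cl}(\varepsilon)$ be the least $n$ for which there are real statistics $\Phi_1,\dots,\Phi_n\in L^1(\Pi)$, and a map $\Psi$ from $\mathbb R^n$ to signed measures, such that
$$\big\|\Psi(\pi[\Phi_1],\dots,\pi[\Phi_n])-\pi P\big\|\le\varepsilon\quad\text{for every probability law }\pi\le2\Pi .$$
The map $\Psi$ is arbitrary, and need not be linear or continuous.

The second concerns *linear representations* on typical data. Take the standard sensor with constant detection probability $p_D>0$, noise $N(0,\tau^2I)$ and uniform clutter. Let $n_{\rm lin}(\varepsilon)$ be the least dimension of a linear space $V$ of finite signed measures such that
$$\mathbb E\inf_{\mu\in V}\|\pi_tP-\mu\|\le\varepsilon\quad\text{for all }t\ge1.$$
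This covers fixed grids, Galerkin bases and mixtures with fixed components. It does not cover mixtures whose components adapt to the data.

THEOREM 6.1. *For fixed model parameters, as $\varepsilon\downarrow0$,*
$$\frac{\log n_{\rm cl}(\varepsilon)}{(\log1/\varepsilon)^{d/(d+2)}}\to c(\sigma^2),$$
*and*
$$c(\sigma^2+\tau^2)-o(1)\le\frac{\log n_{\rm lin}(\varepsilon)}{(\log1/\varepsilon)^{d/(d+2)}}\le c(\sigma^2)+o(1).$$

Thus, for linear representations, the exponent in Theorem 5.2(iii) is optimal for each of these sensors. Letting $\tau\downarrow0$ shows that no smaller constant works for all of them.

*Proof.* For the upper bounds, use the statistics $C^\phi_\alpha$ and the span of the measures $C^\psi_\alpha\Pi$, with $\alpha\in\Lambda_E$. Replacing $p$ by $p_E$ changes $\pi P$ by at most $2\delta_E$ when $\pi\le2\Pi$. It changes $\pi_tP$ by at most $\delta_E$ in mean, because $\mathbb E\pi_t=\Pi$. Now apply Lemma 4.2.

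The lower bounds take three steps. For $n_{\rm cl}$ put $\mathbf U=\mathbf X_t$ and $v=\sigma^2$. For $n_{\rm lin}$ put $\mathbf U=\mathbf Y_t$ and $v=\sigma^2+\tau^2$.

*Step 1: a family of frequencies.* Give $k\in\mathbb Z^d\setminus\{0\}$ the weight $2\pi^2v|k|^2$. Let $\mathcal K$ be the family of non-empty multisets $\mathbf k=\{k_1,\dots,k_j\}$ whose total weight $W(\mathbf k)$ is at most $E$, and whose members each have weight at least $\log^2E$. Then $j\le E/\log^2E$.

For the generating function of all multisets of non-zero frequencies, (4.2) holds with asymptotic equality. Kohlbecker's Tauberian theorem [4, Theorem 4.12.1] says that, for a measure $\mu$ on $[0,\infty)$, the relation $\log\int e^{-bu}\mu(du)\sim Bb^{-D}$ as $b\downarrow0$ implies
$$\log\mu[0,E]\sim(1+1/D)(DB)^{1/(D+1)}E^{D/(D+1)}.$$
There are $O(\log^dE)$ frequencies of weight below $\log^2E$, and each can occur $O(E)$ times. Excluding them changes the count by a factor of at most $\exp O(\log^{d+1}E)$. Hence
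$$\log|\mathcal K|\sim c(v)E^{d/(d+2)}.\tag{6.1}$$

*Step 2: a diagonal matrix.* For $\mathbf k\in\mathcal K$ with $j$ members, define
$$u_{\mathbf k}(\mathbf x)=\mathbb I\{|\mathbf x|=j\}\,\frac1{j!}\sum_{\varpi}\prod_{a=1}^j e^{2\pi i\,k_a\cdot x_{\varpi(a)}},$$
where $\varpi$ runs over permutations. Then $|u_{\mathbf k}|\le1$ and $\Pi[u_{\mathbf k}]=0$. Put
$$H_{\mathbf k\mathbf k'}=\mathbb E\big[\overline{u_{\mathbf k}}(\mathbf U)\,u_{\mathbf k'}(\mathbf X_{t+1})\big].$$

By the marking theorem, $(\mathbf U,\mathbf X_{t+1})$ is built from three independent Poisson processes. One consists of linked pairs $(x,x')$, with $x$ uniform and $x'-x$ an independent $N(0,vI)$ step. The other two consist of unlinked uniform points of $\mathbf U$ and of $\mathbf X_{t+1}$. Let $a_1>0$ be the mean number of pairs, and $a_0$ the sum of the three means.

Condition on the three counts. An unlinked point makes the expectation vanish, because every frequency is non-zero. If there are exactly $j$ pairs and nothing else, orthogonality of characters forces $\mathbf k=\mathbf k'$. In that case at least $j!$ of the $(j!)^2$ pairs of permutations contribute $e^{-W(\mathbf k)}$, and the rest contribute zero. So $H$ is diagonal, and
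$$H_{\mathbf k\mathbf k}\ge e^{-a_0}\frac{a_1^j}{(j!)^2}\,e^{-W(\mathbf k)}\ge e^{-E-o(E)}\tag{6.2}$$
uniformly on $\mathcal K$.

*Step 3: dimension counting.* Suppose that $V$ achieves accuracy $\varepsilon$ and that $\dim V<|\mathcal K|$. Let $\mu\in V$ be a measurable choice of nearest point to $\pi_tP$. The matrix with entries $\mathbb E[\overline{u_{\mathbf k}}(\mathbf Y_t)\mu[u_{\mathbf k'}]]$ has rank at most $\dim V$, so it is singular. Its entries are within $\varepsilon$ of those of $H$. Therefore
$$\min_{\mathbf k}H_{\mathbf k\mathbf k}\le|\mathcal K|\,\varepsilon.$$

Suppose next that a closure achieves accuracy $\varepsilon$ with $n<|\mathcal K|$ statistics. There is a function $h=\sum b_{\mathbf k}\overline{u_{\mathbf k}}$, with $\sum|b_{\mathbf k}|=1$, such that $\Pi[h\Phi_i]=0$ for all $i$. The two laws $(1\pm\operatorname{Re}h)\Pi$ are at most $2\Pi$ and have the same statistics. Hence $\|(\operatorname{Re}h\,\Pi)P\|\le\varepsilon$, and likewise for $\operatorname{Im}h$. But $(h\Pi)P[u_{\mathbf k}]=b_{\mathbf k}H_{\mathbf k\mathbf k}$, and some $|b_{\mathbf k}|$ is at least $1/|\mathcal K|$. Therefore
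$$\min_{\mathbf k}H_{\mathbf k\mathbf k}\le2|\mathcal K|\,\varepsilon.$$

Take $E=(1-\iota)\log(1/\varepsilon)$ with $\iota\in(0,1)$ fixed. For small $\varepsilon$, either conclusion contradicts (6.1) and (6.2). So at least $|\mathcal K|$ dimensions, or statistics, are needed. Let $\iota\downarrow0$. □

## 7. Conclusion.

Under (A1) and (A2), finitely many moments reproduce the multi-target Bayes filter to any prescribed mean accuracy for all time. Their number is governed by the spectrum of the single-target dynamics. For the standard sensor with Poisson targets, or with Gauss-Poisson targets satisfying (G), they can be updated one measurement at a time, with no sum over associations. Two questions remain: the exact constant in $n_{\rm lin}$ for a fixed noisy sensor, and whether the restarts can be dispensed with.

## Appendix A.

**A.1. Proof of Proposition 4.5.** Constants here depend only on $F$ and $\gamma_0$. A superscript or subscript $0$ refers to $\lambda=1$. Thus $\nu=\lambda\nu_0$, and $\phi_j,\psi_j,\chi_k$ are $\lambda^{-1/2}$ times $\phi^0_j,\psi^0_j,\chi^0_k$. The densities of $\nu_0$ and $\nu_0^\flat$ are positive and analytic.

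*Step 1: the generating function.* Put
$$R(\alpha,\beta,\eta)=\mathbb E\big[(C^\psi_\alpha C^\phi_\beta)(\mathbf X_t)\,C^\chi_\eta(\mathbf X_t^\flat)\big].$$
For a function $h$ on $\mathcal X$, let $h^\oplus$ equal $h(x)$ on single targets and $h(x_1)+h(x_2)$ on pairs. Then $\nu[h^\oplus]=\nu^\flat[h]$. Write $v=(1+w\cdot\psi)(1+z\cdot\phi)-1$. The generating functional of $\Pi$ gives
$$\sum_{\alpha,\beta,\eta} R(\alpha,\beta,\eta)\frac{w^\alpha z^\beta\xi^\eta}{\sqrt{\alpha!\beta!\eta!}}=\exp\Big(\nu[(w\cdot\psi)(z\cdot\phi)]+b\cdot\xi+\tfrac12\xi^{\top}Q\xi\Big),\tag{A.1}$$
where
$$b_k=\nu[v\chi_k^\oplus],\qquad Q_{kk'}=\int_{\mathcal X^2}(1+v)(\chi_k\otimes\chi_{k'}+\chi_{k'}\otimes\chi_k)\,d\nu .$$

*Step 2: decay of $b$ and $Q$.* We have $\phi_j^0=F\psi_j^0/s_j$ and $\psi^0_j=F^*\phi^0_j/s_j$. So both functions extend holomorphically to a fixed complex neighbourhood of $S$, where they are bounded by $C/s_j$.

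Restrict to $|w_j|,|z_j|\le\varsigma s_j/r$ for $j\le r$, where $\varsigma\le1$ is a small constant. Then $|v|\le C\varsigma\lambda^{-1/2}$ on that neighbourhood, and the first term in the exponent of (A.1) is bounded.

A bounded holomorphic function near a box is approximated there by polynomials at a geometric rate. Also, $\chi_k^0$ is orthogonal to all polynomials of lower degree. Now $b$ and $Q$ are the coefficient arrays, in the bases $\chi^0$ and $\chi^0\otimes\chi^0$, of holomorphic functions obtained by dividing the relevant densities by that of $\nu^\flat_0$ or $\nu^\flat_0\otimes\nu^\flat_0$. Let $Q^0$ be the value of $Q$ at $v=0$; it does not depend on $\lambda$. For some $a_0>0$ we obtain, uniformly in $\lambda\ge1$,
$$|b_k|\le Ce^{-a_0|k|},\qquad|Q^0_{kk'}|\le Ce^{-a_0(|k|+|k'|)},\qquad|Q_{kk'}-Q^0_{kk'}|\le C\varsigma e^{-a_0(|k|+|k'|)}.$$

For real $\xi$ and $h=\xi\cdot\chi^0$,
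$$|\xi^\top Q^0\xi|\le\int_{\mathcal X^2}\big(h(x_1)^2+h(x_2)^2\big)d\nu_0=\nu_0^\flat[h^2]-\int_{\mathcal X}h^2d\nu_0 .$$
Single targets have positive density, so $\|Q^0\|_{\rm op}<1$.

Let $L=\operatorname{diag}(e^{a(1+|k|)})$. As $a\downarrow0$, the matrix $LQ^0L$ tends to $Q^0$ in Hilbert–Schmidt norm. We can therefore fix $a>0$ and $\varsigma>0$ so that
$$\|LQL\|_{\rm op}\le1-c,\qquad\|LQL\|_{\rm HS}\le C,\qquad|Lb|\le C.\tag{A.2}$$

*Step 3: a weighted bound on $R$.* For an entire function $\sum_\eta d_\eta\xi^\eta/\sqrt{\eta!}$ of finitely many variables, $\sum|d_\eta|^2$ is its squared $L^2$ norm under the standard complex Gaussian measure [2].

A complex symmetric quadratic form can be brought, by a unitary change of variables, to the form $\sum\tau_i\xi_i^2$, where the $\tau_i$ are its singular values (Takagi factorisation). If all $\tau_i<1$, direct integration bounds the squared norm of $\exp(b'\cdot\xi+\frac12\sum\tau_i\xi_i^2)$ by
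$$\prod_i(1-\tau_i^2)^{-1/2}\exp\frac{|b'_i|^2}{1-\tau_i}.$$

Apply this to (A.1) with $\xi$ replaced by $L\xi$. By (A.2), the result is bounded by a constant, however many variables $\xi_k$ are kept. Write $[\eta]=\sum_k(1+|k|)\eta_k$. Cauchy's inequality in $(w,z)$ then gives, for $\alpha,\beta\in\Lambda_E$,
$$\sum_\eta e^{2a[\eta]}R(\alpha,\beta,\eta)^2\le C\,\alpha!\,\beta!\,(r/\varsigma)^{2|\alpha|+2|\beta|}s^{-2\alpha}s^{-2\beta}\le e^{CE\log E}.\tag{A.3}$$
Here we used $|\alpha|,|\beta|\le CE$, $r\le CE^{2d}$ and $s^\alpha,s^\beta\ge e^{-E}$.

*Step 4: truncation.* By (A.3), the series $\sum_\eta R(\alpha,\beta,\eta)C^\chi_\eta$ converges in $L^2(\Pi^\flat)$. By construction, the measure with this density agrees with $M_{\alpha\beta}$ on $\prod_{x}(1+h(x))$ for every polynomial $h$. Continuous functions with values in $[-1,0]$ are uniform limits of polynomials with values in $[-1,0]$. So the two measures are equal.

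Take $\Lambda'=\{\eta:[\eta]\le C'E\log E\}$. For large $C'$, (A.3) shows that the omitted terms have $L^2$ norm at most $e^{-2E}$, which bounds the total variation error. The count in Lemma 4.2, applied to the numbers $e^{-(1+|k|)}$ with $D=d$, bounds $|\Lambda'|$. □

**A.2. Forgetting.** Assume (A1) and (A2). Constants now depend only on $\theta$ and $\sum s_j^2$.

LEMMA A.1. *We have $\int(p-1-\log p)\,d(\Pi\otimes\Pi)\le C$. In particular, for $0<\iota<e^{-1}$,*
$$(\Pi\otimes\Pi)(p<\iota)\le\frac{C}{\log(1/\iota)-1}.$$

*Proof.* Let $T_t$ be the semigroup under which points die at rate one and are born with intensity $\nu$. It is reversible for $\Pi$, with Dirichlet form $\int\Pi[D_xu\,D_xu']\,\nu(dx)$. Here $D_xu$ is the change in $u$ when the point $x$ is added. The Poincaré inequality [9, Theorem 18.7] states that
$$\operatorname{Var}_\Pi u\le\int\Pi[(D_xu)^2]\,\nu(dx).$$
We claim that every probability density $u\in L^2(\Pi)$ satisfies
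$$\Pi[-\log T_tu]\le\log2+4\|u\|_2^2/t.\tag{A.4}$$
By approximation in $L^2$, and Fatou's lemma applied to $z-1-\log z\ge0$, we may assume that $u$ is bounded above and away from zero.

Put $u_t=T_tu$ and $\mu(t)=\Pi[-\log u_t]-\log2$. Using $(a-b)^2/(ab)\ge(\log a-\log b)^2$, we obtain
$$-\mu'(t)=-\int\Pi\big[D_xu_t\,D_x(1/u_t)\big]\nu(dx)\ge\operatorname{Var}_\Pi(\log u_t).$$
The Paley–Zygmund inequality gives $\Pi(u_t\ge\frac12)\ge1/(4\|u\|_2^2)$. On this event, $\log u_t$ exceeds its mean by at least $\mu(t)$. Thus $\mu$ is non-increasing, and $-\mu'\ge\mu^2/(4\|u\|_2^2)$ while $\mu>0$. Integrating proves (A.4).

By (A2), the model with kernel $F/\sqrt\theta$ and births $\nu-\nu F/\sqrt\theta$ is well defined, and it has stationary intensity $\nu$. By Proposition 4.1 it has a density $p'$ with
$$\|p'\|_2^2=\prod_j(1-s_j^2/\theta)^{-1}\le C.$$
Following it by $T_{t_0}$, where $e^{-t_0}=\sqrt\theta$, gives $P$. Hence $p(\mathbf x,\cdot)=T_{t_0}p'(\mathbf x,\cdot)$ for almost every $\mathbf x$. Apply (A.4) and integrate over $\mathbf x$. □

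LEMMA A.2. *For every sensor and all $t\ge T\ge1$,*
$$\mathbb E\big\|\pi_t-\mathbb P(\mathbf X_t\in\cdot\,|\mathbf Y_{t-T+1:t})\big\|\le Ce^{-c\sqrt T}.$$

*Proof.* Write $\mathbf Y=\mathbf Y_{1:T}$. By the Markov property, Jensen's inequality and stationarity, the left side is at most
$$\Delta=\mathbb E\big\|\mathbb P(\mathbf X_T\in\cdot\,|\mathbf X_1,\mathbf Y)-\mathbb P(\mathbf X_T\in\cdot\,|\mathbf Y)\big\|.$$
Let $\mathbf X'_{1:T}$ be a conditionally independent copy of $\mathbf X_{1:T}$ given $\mathbf Y$, and let $\mathbb Q$ be the joint law. Then $\Delta$ is the distance between the laws of $(\mathbf Y,\mathbf X_1,\mathbf X_T)$ and $(\mathbf Y,\mathbf X_1,\mathbf X'_T)$.

*Step 1: swapping the copies.* Put
$$a_k=p(\mathbf X_k,\mathbf X_{k+1})p(\mathbf X'_k,\mathbf X'_{k+1}),\qquad b_k=p(\mathbf X_k,\mathbf X'_{k+1})p(\mathbf X'_k,\mathbf X_{k+1}).$$
Take independent fair signs $\omega_k$, and exchange $\mathbf X_k$ with $\mathbf X'_k$ whenever $\omega_k=-1$. Let $\mathcal G$ be generated by $\mathbf Y$ and the shuffled paths. Let $A_k,B_k$ be the quantities $a_k,b_k$ computed from the shuffled paths.

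The observation factors in the density of $\mathbb Q$ are unchanged by these exchanges. So, given $\mathcal G$, the variables $\omega_1,\omega_1\omega_2,\dots,\omega_{T-1}\omega_T$ are independent. The first is fair, and $\omega_k\omega_{k+1}=1$ with probability $A_k/(A_k+B_k)$. When this happens, $(a_k,b_k)=(A_k,B_k)$. Otherwise the two are reversed.

Replacing $\mathbf X_T$ by $\mathbf X'_T$ amounts to reversing $\omega_T$. Therefore
$$\Delta\le2\,\mathbb E\big|\mathbb E[\omega_1\omega_T|\mathcal G]\big|=2\,\mathbb E\prod_{k<T}\frac{|A_k-B_k|}{A_k+B_k}=2\,\mathbb E\prod_{k<T}\Big(1-\frac{b_k}{a_k}\Big)_+ .\tag{A.5}$$

*Step 2: cutting the chain.* We may assume that $T$ is large. Let $M$ be the largest multiple of $8$ with $M(M+1)\le T$, and put $k_i=iM$ for $1\le i\le M$. Define
$$W=\prod_i\max\{1,p(\mathbf X_{k_i},\mathbf X_{k_i+1})\},\qquad G=2e\|p\|_2^2,$$
and define $W'$ in the same way from $\mathbf X'$.

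By (4.1), $P$ has norm at most $\theta$ on functions of mean zero. So the $(M-1)$-step density is within $\theta^{M-2}\|p\|_2$ of $1$ in $L^2$. The joint law of the $M$ pairs $(\mathbf X_{k_i},\mathbf X_{k_i+1})$ is therefore within $M\theta^{M-2}\|p\|_2$ of the product of its marginals. Under that product law, $W$ has mean at most $(2\|p\|_2^2)^M$. Hence
$$\mathbb Q(W>G^M)\le e^{-M}+M\theta^{M-2}\|p\|_2 ,$$
and the same holds for $W'$.

Now replace $p$ by $1$ on each link $(k_i,k_i+1)$. Let $\mathbb Q^\circ$ be the law of the data and the two copies in this cut model. Let $\ell$ and $\ell^\circ$ be the likelihoods of $\mathbf Y$ in the original and cut models. Then
$$\frac{d\mathbb Q}{d\mathbb Q^\circ}\le WW'\,\frac{\ell^\circ}{\ell},\qquad\mathbb Q(\ell^\circ/\ell>e^M)\le e^{-M}.$$
So the event $\Omega=\{W\le G^M,\ W'\le G^M,\ \ell^\circ/\ell\le e^M\}$ satisfies $\mathbb Q(\Omega^c)\le Ce^{-cM}$. On $\Omega$ we have $d\mathbb Q/d\mathbb Q^\circ\le(eG^2)^M$.

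*Step 3: many links can be swapped.* Call an odd index $i$ *bad* if either factor of $b_{k_i}$ is below $\iota$. Under $\mathbb Q^\circ$ the blocks between cuts are independent, and every single configuration has law $\Pi$. Different odd indices involve different blocks. They are therefore bad independently, each with probability at most $2\beta$, where $\beta=(\Pi\otimes\Pi)(p<\iota)$.

The $\mathbb Q^\circ$-probability that at least $M/4$ of the $M/2$ odd indices are bad is at most $(8\beta)^{M/4}$. By Lemma A.1 we can fix $\iota$ so that $(8\beta)^{1/4}\le(eG)^{-2}$. The part of this event that lies in $\Omega$ then has $\mathbb Q$-probability at most $e^{-M}$.

On $\Omega$, at most $M/8$ indices have $a_{k_i}>G^{16}$, because $WW'\le G^{2M}$. So, outside an event of probability $Ce^{-cM}$, at least $M/8$ indices satisfy $b_{k_i}/a_{k_i}\ge\iota^2G^{-16}$. Now (A.5) gives $\Delta\le Ce^{-cM}$, and $M$ is of order $\sqrt T$. □
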